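# The Concordance Index Determines the Regret of Contextual Pricing under the Cox Proportional Hazards Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual pricing under the Cox proportional hazards model, a seller learns an unknown baseline valuation and an unknown context effect from purchase decisions. Known regret bounds have order $T^{2/3}$ however well the contexts predict valuations. Survival analysts measure this predictive power by the concordance index $C$, and we ask what it is worth to the seller. We show that the minimax regret is, up to logarithmic factors,
$$(1-C)^{1/3}\,T^{2/3}+\sqrt{dT},$$
where $T$ is the horizon and $d$ is the context dimension. The first term is of the order of the cube root of the number of discordant pairs of customers. One algorithm attains this rate without knowing $C$, for arbitrary baselines and adversarial contexts. For fixed $d$, the matching lower bound holds for every context distribution and every coefficient vector, even when the seller knows both.

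## 1. Introduction

A seller who personalizes prices sees a customer's context, posts a price, and learns only whether the customer buys. Choi et al. (2023) proposed to model the unseen valuation by the proportional hazards (PH) model of Cox (1972), with a nonparametric baseline. They stated a regret bound of $\tilde O(dT^{2/3})$. Kim et al. (2025) later obtained $\tilde O(T^{2/3}+\sqrt{dT})$ for prices on a fine grid.

The rate $T^{2/3}$ is considered optimal because it is already necessary without contexts (Kleinberg & Leighton, 2003). That argument concerns a market in which contexts predict nothing. It does not say what happens when they predict well. Informative contexts remove uncertainty about each customer, but they also call for more distinct prices, and so for more knowledge of the baseline.

The usual summary of how well a Cox model predicts is its concordance index $C$, the probability that it ranks two random subjects correctly (Harrell et al., 1982). We ask how the cost of learning to price depends on $C$. For fixed dimension, $C$ determines that cost up to logarithmic factors.

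*Table 1.* Regret bounds for pricing with an unknown baseline.

| Method | Model | Regret upper bound | Setting |
|---|---|---|---|
| Tullii et al. (2024) | Linear | $\tilde O(T^{2/3})$ for fixed $d$ | Lipschitz noise, arbitrary contexts |
| Xu & Wang (2026) | Linear | $\tilde O(T^{2/3})$ for fixed $d$ | Bounded noise, i.i.d. contexts |
| Choi et al. (2023) | PH | $\tilde O(dT^{2/3})$ | Positive baseline density, i.i.d. contexts |
| Kim et al. (2025) | PH | $\tilde O(T^{2/3}+\sqrt{dT})$ | Prices on a fine grid |
| **This work** | PH | $\tilde O((1-C)^{1/3}T^{2/3}+\sqrt{dT})$ | Any baseline, arbitrary contexts |

**Contributions.** Let $D_T$ be the expected number of discordant pairs among the $T$ customers, given their contexts.

1. We give an algorithm with regret $\tilde O(D_T^{1/3}+\sqrt{dT})$ (Theorem 6.1). The baseline may have atoms, purchase probabilities may equal zero or one, and there is no eigenvalue condition. Norm bounds enter only through logarithms.
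2. We prove a lower bound of order $(\mathbb ED_T)^{1/3}+\sqrt T$ for every coefficient vector and every context distribution or fixed context sequence (Theorem 6.5).
3. We show that $\sqrt{dT}$ is necessary even when $C$ is nearly one. This gives the minimax rate jointly in $T$, $d$ and $C$ (Theorem 6.6).

**Outline of paper.** Section 2 discusses earlier work. Sections 3 and 4 define the problem and relate concordance to revenue. Section 5 describes the algorithm, Section 6 analyzes regret, and Section 7 concludes. The appendices contain the remaining proofs.

## 2. Related Works

**Pricing with an unknown baseline.** The closest papers are Choi et al. (2023) and Kim et al. (2025). The latter improves on $T^{2/3}$ when few prices are allowed, whereas our improvement concerns a continuum of prices. In the linear model, $T^{2/3}$ is attained by Tullii et al. (2024) and Xu & Wang (2026), and Gong et al. (2026) obtain faster rates under smoothness. We know of no pricing bound stated in terms of concordance.

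**Learning with little noise.** Mao et al. (2018) study valuations that are deterministic Lipschitz functions of the context, with regret of order $\sqrt T$ in one dimension. Our result describes the passage from $T^{2/3}$ to this order within the PH model. Abeille et al. (2021) showed that saturation of the link function can lower regret in parametric logistic bandits.

**Techniques.** We use square-root likelihood weights (Walker & Hjort, 2001) and inverse gap weighting (Abe & Long, 1999; Foster & Krishnamurthy, 2021). Randomizing to cancel a common context effect comes from semiparametric bandits (Krishnamurthy et al., 2018). Our graph of price comparisons resembles a skip list (Pugh, 1990), and Lemma A.2(b) is a comparative statics argument (Topkis, 1978). The lower bounds build on the hidden price of Kleinberg & Leighton (2003) and on apple tasting (Helmbold et al., 2000).

## 3. Problem Setting

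Each round $t=1,\dots,T$ has three steps.

1. A context $x_t\in\mathbb R^d$ arrives. It may depend on earlier contexts, prices and sales.
2. The seller posts a price $p_t\in[0,1]$.
3. The seller observes the sale indicator $y_t\in\{0,1\}$.

Given everything up to step 2, the sale probability is
$$S_0(p_t)^{\exp(u_t)},\qquad u_t=x_t^T\beta .$$
We call $u_t$ the *index*. The vector $\beta$ and the nonincreasing function $S_0:[0,1]\to[0,1]$ are unknown.

Put $\psi(z)=\exp(-e^z)$, $\phi=-\psi'$, $\Lambda_0=-\log S_0$ and $h=\log\Lambda_0$. The sale probability is then $\psi(h(p_t)+u_t)$. The optimal revenue and the regret are
$$V(u)=\sup_{p\in[0,1]}p\,\psi(h(p)+u),\qquad R(T)=\sum_{t=1}^T\{V(u_t)-p_t\psi(h(p_t)+u_t)\}.$$

## 4. Concordance in the Cox Proportional Hazards Model

If the valuation $v_t$ has a continuous distribution, then $\Lambda_0(v_t)$ is exponential with rate $e^{u_t}$. A larger index predicts a lower valuation. For two independent customers, this prediction fails with probability $1/(1+e^{|u_t-u_{t'}|})$ (Gönen & Heller, 2005). The formula does not involve $S_0$, and we use it for every baseline:
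$$D_T=\sum_{t'<t}\frac1{1+e^{|u_t-u_{t'}|}}.$$
The concordance index is defined by $\mathbb ED_T=\binom T2(1-C)$. For example, if the indices are i.i.d. uniform on an interval of length $\sigma\ge1$, then $1-C$ has order $1/\sigma$.

**Sensitivity of good prices.** The following lemma connects $D_T$ with revenue. Let $\omega(u)=V(u-1)-V(u)\ge0$.

**Lemma 4.1.** *(a) If $z=h(p)+u$ is finite, then $p\phi(z)\le2\{\omega(u)+V(u)-p\psi(z)\}$.*

*(b) $\sum_t\sqrt{\omega(u_t)}\le\sqrt{2T+16D_T}$.*

*Both statements also hold when prices are restricted to a grid.*

*Proof.* Since $(\log\phi)'\le1$, we have $\psi(z-1)-\psi(z)\ge\phi(z)/2$. Part (a) follows from $V(u-1)\ge p\psi(z-1)$.

For (b), let $n_j$ count the indices in $[j,j+1)$. On this interval $\omega\le V(j-1)-V(j+1)$, and these differences sum to at most 2. Also $\sum_jn_j^2\le T+2(1+e)D_T$. Apply the Cauchy–Schwarz inequality. □

**Intuition.** The variance of a sale is at most $\phi(z)$. By (a), good prices give noisy revenue only where $V$ falls quickly, and $V$ can fall by at most one in total. Heuristically, if $V$ falls by $\omega_j$ across $[j,j+1)$, the customers there form a pricing problem of cost $(n_j\omega_j)^{2/3}$. The largest total cost subject to $\sum_j\omega_j\le1$ is $(\sum_jn_j^2)^{1/3}$, and $\sum_jn_j^2$ is comparable to $T+D_T$.

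## 5. Proposed Algorithm

The algorithm takes bounds $\mathcal B\ge\|\beta\|_2$ and $\mathcal X\ge\|x_t\|_2$. Set
$$L=\lceil20\log(T(2+\mathcal{BX}))\rceil,\qquad \tau=\frac1{100L},\qquad\lambda=\sqrt{d/T}.$$
It maintains a regret target $Q_t$, which starts at $Q_1=\sqrt{dT}$ and never decreases. We omit $t$ from quantities computed within a round.

**Models and quotes.** The *scales* are $g=1,\frac12,\dots,g_0$, where $T^{-1/2}/2<g_0\le T^{-1/2}$. Scale $g$ uses the prices $\mathcal P_g=\{g,2g,\dots,1\}$ and a finite class $\mathcal F_g$ of models $f=(b_f,h_f)$:

- $b_f$ lies in a fixed minimal $(\mathcal XT^3)^{-1}$-net of the ball of radius $\mathcal B$;
- $h_f$ is nondecreasing on $\mathcal P_g$, and its values are multiples of $T^{-3}$ of absolute value at most $\lceil\mathcal{BX}\rceil+L$.

There are at most $e^{dL}$ choices of $b_f$ and $e^L$ choices of each value of $h_f$. Thus $\log|\mathcal F_g|\le LK_g$, where $K_g=d+1/g$. Write $z_f(p)=h_f(p)+x_t^Tb_f$.

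Every round will be assigned to one scale. A model is *retained* until it fails a test described below. Its weight is the square root of its likelihood on the rounds assigned to its scale. Let $\hat z_g(p)$ be the lower weighted median of $z_f(p)$ over the retained $f\in\mathcal F_g$. Define
$$\delta_g=\frac{\tau K_g}{3Q_t},\qquad \tilde z_g(p)=\hat z_g(p)+\delta_g,\qquad \tilde r_g(p)=p\,\psi(\tilde z_g(p)).$$
The *quote* $\tilde r_g(p)$ is a slightly pessimistic revenue forecast. The best quote is $\tilde V=\max_{g,p}\tilde r_g(p)$, and the *gap* of a price is $G_g(p)=\tilde V-\tilde r_g(p)$.

**Links between prices.** A price is *viable* at scale $g$ if it maximizes $p\psi(h_f(p)+u)$ over $\mathcal P_g$ for some retained $f$ and some $u\in\mathbb R$. For each power of two $2^k\le1/g$, cut $\mathcal P_g$ into consecutive blocks of $2^k$ prices. Take the smallest viable price in each block that has one, and join consecutive such prices by a *link*.

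For a link $\ell=(p,p')$ with $p<p'$, the *contrast* of $f$ is $\xi_f=h_f(p')-h_f(p)$. The *width* of the link is
$$w_\ell=\min\{\tau,\ \max_f\xi_f-\min_f\xi_f\},$$
where $f$ ranges over retained models. Its gap $G_g(\ell)$ is the larger of the gaps of its endpoints.

**Candidates for exploration.** A *level* is a multiple of $\tau$ in $[-L,\log L]$. A *cell* is a triple $(g,P,\zeta)$ with $P\in\{1,\frac12,\dots,g\}$ and $\zeta$ a level. Its *members* are the viable prices $p\in(P/2,P]$ with $\hat z_g(p)\in[\zeta,\zeta+\tau)$. For this cell put
$$s=P\phi(\zeta),\qquad c=\lambda+\sqrt{s/Q_t}.$$
The cell is *live* if some member has gap at most $6\tau s$. It supplies up to three candidates.

- If the cell is live, its *anchor* is the member $a$ with the smallest gap. The acceptance probability is $c/(c+G_g(a))$.
- If the cell is live, its *trial link* maximizes $w_\ell/(c+G_g(\ell))$ among links joining two members. The acceptance probability is $c/(c+G_g(\ell))$.
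- Its *sentinel* is the smallest $p\in\mathcal P_g$ with $p>\tilde V$ and $\hat z_g(p)\ge\zeta$. The acceptance probability is $\lambda/(\lambda+G_g(p))$.

Sentinels detect large forecast errors. Anchors detect small errors shared by a cell, and trial links detect errors that vary within it.

**Testing contrasts.** A *trial* posts an endpoint of a trial link $(p,p')$, chosen by a fair coin. It records
$$Y_t=\pm\frac{\phi(\zeta)}{2\phi(\hat z_g(p_t))}\{y_t-\psi(\hat z_g(p_t))\},$$
with sign $+$ at $p$ and $-$ at $p'$. Let $\mathbb E_f$ average over the coin and over the sale under model $f$. After a trial, consider all trials so far with the same cell and link. A model $f\in\mathcal F_g$ is removed unless both of the following hold on those trials.

- (T1) Its likelihood is at least $e^{-(d+3)L}$ times the maximum over $\mathcal F_g$.
- (T2) $|\sum(Y_t-\mathbb E_fY_t)|\le k^{-1}\sum\mathbb E_fY_t^2+kL$ for $k=1,\dots,T$.

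> **Algorithm 1** Linked Cox Pricing
>
> **Input:** $T,d,\mathcal B,\mathcal X$. For $t=1,\dots,T$:
> 1. Observe $x_t$ and compute the quotes, links and cells.
> 2. Draw a cell and one of the three candidate types uniformly at random.
> 3. If that candidate exists, accept it with the stated probability. On acceptance, post it, or run a trial if it is a link. Assign the round to the cell's scale.
> 4. If nothing is accepted, post a price with the best quote and assign the round to that quote's scale.
> 5. Observe $y_t$ and update the weights. After a trial, apply (T1) and (T2).
> 6. Set $Q_{t+1}=Q_t+\rho_t$, where $\rho_t$ is the maximum of $\sqrt{s/Q_t}$ over the cells that were live in step 1, or zero if there were none.

If some scale loses all its models, the algorithm posts arbitrary prices from then on.

## 6. Regret Analysis

We write $A\lesssim B$ if $A\le c_1L^{c_2}B$ for absolute constants $c_1,c_2$.

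### 6.1. Assumptions

Throughout, $T\ge4$ and $d\le T$. The upper bound needs one assumption.

**Assumption 1** (Known norm bounds). $\|\beta\|_2\le\mathcal B$ and $\|x_t\|_2\le\mathcal X$ for all $t$.

Note that $K_g\le3\sqrt{dT}$, so $\delta_g\le\tau$. Also $\lambda\ge g_0$ and $\lambda\ge d/Q_t$.

### 6.2. Regret Upper Bound

**Theorem 6.1.** *Under Assumption 1, for every baseline, with probability at least $1-1/T$ Algorithm 1 satisfies*
$$R(T)\lesssim D_T^{1/3}+\sqrt{dT}.$$

*Proof.* Round $\beta$ to the net, and clip and round $h$ to the permitted values. Sale probabilities change by at most $e^{-L}+2T^{-3}/e\le T^{-3}$. The runs under the original and rounded models can therefore be coupled to agree with probability at least $1-T^{-2}$. Rounding at most doubles $D_T$, and restricting the benchmark to $\mathcal P_{g_0}$ loses at most $g_0$ per round. We may thus assume that the true model, restricted to $\mathcal P_g$, lies in $\mathcal F_g$ for every $g$, and that $V$ is the maximum over $\mathcal P_{g_0}$.

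Write $z(p)=h(p)+u_t$ and $r(p)=p\psi(z(p))$. We measure forecast errors by
$$\mathrm H(z,z')=\Big(\sqrt{\psi(z)(1-\psi(z'))}-\sqrt{\psi(z')(1-\psi(z))}\Big)^2\in[0,1].$$
Let $H_{g,t}=\mathrm H(z(p_t),\hat z_g(p_t))$ if round $t$ is assigned to $g$, and $H_{g,t}=0$ otherwise. In a trial, $\bar{\mathrm H}$ denotes the average of $\mathrm H$ over the two endpoints.

For a given cell and link, let $n$ be the number of earlier trials and $U$ the sum of $\bar{\mathrm H}(z,\hat z_g)$ over them. Put
$$X=\frac{1+U/d}{n+1}\le1.$$
Let $X_{g,t}$ be this quantity for the cell and link tried in round $t$, or zero if the round is not a trial at scale $g$. Finally, $\mathbb E_t$ conditions on the past and on $x_t$.

The next three lemmas are proved in Appendix A.

**Lemma 6.2.** *With probability at least $1-1/(2T)$, the true model is never removed and the following hold for every $g$.*

*(a) $\sum_tH_{g,t}\lesssim K_g$ and $\sum_t\mathbb E_tH_{g,t}\lesssim K_g$.*

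*(b) $\sum_t\mathbb E_tX_{g,t}\lesssim1/g$.*

*(c) The gaps of the posted prices have sum $\lesssim Q_{T+1}$.*

*(d) Whenever $\ell$ joins two members of a cell with level $\zeta$, we have $\phi(\zeta)\min\{w_\ell^2,w_\ell/d\}\lesssim X$.*

We work on this event. Define the *deficit* $\Delta_t=\max\{V(u_t)-\tilde V,0\}$ and
$$I_t=\sum_g\big(\mathbb E_tH_{g,t}/K_g+g\,\mathbb E_tX_{g,t}\big).$$
Then $\sum_tI_t\lesssim1$. The second lemma says that a large deficit forces the algorithm to learn. The third controls the growth of $Q_t$.

**Lemma 6.3.** *$\Delta_t\lesssim\lambda+\rho_t+Q_tI_t$.*

**Lemma 6.4.** *$\rho_t\lesssim\lambda+\sum_g\mathbb E_tH_{g,t}+\sqrt{(\omega(u_t)+\Delta_t)/Q_t}$.*

Put $Q=Q_{T+1}=\lambda T+\sum_t\rho_t\le2T$. The regret of a round assigned to $g$ is at most
$$\Delta_t+G_g(p_t)+\{\tilde r_g(p_t)-r(p_t)\}.$$
The first two terms have sum $\lesssim Q$ by Lemmas 6.3 and 6.2(c). If the third is positive, then $z(p_t)-\hat z_g(p_t)>\delta_g$. Lemma A.1(a) then bounds it by $5H_{g,t}/\delta_g\lesssim QH_{g,t}/K_g$. Hence $R(T)\lesssim Q$.

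It remains to bound $Q$. Since $\sum_t\rho_t/Q_t\le2\log(Q/Q_1)$, Lemma 6.3 gives $\sum_t\Delta_t/Q_t\lesssim1$. Therefore $\sum_t\sqrt{\Delta_t/Q_t}\lesssim\sqrt T$. Now sum Lemma 6.4 over the rounds with $Q_t\ge Q/2$. Lemmas 6.2(a) and 4.1(b) give
$$\frac Q2\le Q_1+1+\sum_{t:\,Q_t\ge Q/2}\rho_t\lesssim\sqrt{dT}+\sqrt{\frac{T+D_T}{Q}}.$$
Thus $Q\lesssim\sqrt{dT}+D_T^{1/3}$. □

### 6.3. Regret Lower Bounds

Below, $c_0>0$ and $T_0$ are absolute constants. The proofs are in Appendix B.

**Theorem 6.5.** *Let $T\ge T_0$. Fix any $\beta$ and any independent contexts $x_1,\dots,x_T$. For every policy, even one that knows $\beta$ and the laws of the contexts, some baseline gives*
$$\mathbb ER(T)\ge c_0\{(\mathbb ED_T)^{1/3}+\sqrt T\}.$$

This includes every i.i.d. model and every deterministic sequence. For fixed $d$, Algorithm 1 is therefore minimax over baselines for all of them simultaneously, up to powers of $L$.

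**Theorem 6.6.** *Let $T\ge T_0$, $d\le T$ and $1/T\le\kappa\le1/2$. Over instances with i.i.d. contexts, $1-C\le\kappa$ and $\mathcal B=\mathcal X=T^3$, the minimax expected regret is*
$$\kappa^{1/3}T^{2/3}+\sqrt{dT},$$
*up to absolute constants and powers of $\log T$.*

**Discussion on the rate.** For an index uniform on an interval of length $\sigma\ge1$, the upper bound is $\tilde O(T^{2/3}\sigma^{-1/3}+\sqrt{dT})$. Stronger context effects thus make pricing easier. Once $1-C\le d^{3/2}/\sqrt T$, the regret is $\tilde O(\sqrt{dT})$ although the baseline is unrestricted. For a fixed $C<1$ and fixed $d$, the exponent as $T\to\infty$ remains $2/3$.

## 7. Concluding Remarks

In the PH model, the cost of learning an arbitrary baseline is the cube root of the number of discordant pairs, subject to a floor of $\sqrt T$. Our results concern statistical complexity. Algorithm 1 enumerates exponentially many models, and we leave an efficient implementation open. The baselines in our lower bounds have atoms, so the dependence on concordance under smoothness assumptions also remains to be determined.

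## A. Proofs for the Upper Bound

We drop the subscript $g$ when the scale is fixed.

### A.1. Auxiliary Lemmas

We use the elementary facts $(\log\phi)'(z)=1-e^z$, $\psi(1-\psi)\le\phi$, and $1-\psi(z+x)\le e^x(1-\psi(z))$ for $x\ge0$.

If $\psi(z)=\sin^2\alpha$ and $\psi(z')=\sin^2\alpha'$ with $\alpha,\alpha'\in[0,\pi/2]$, then $\mathrm H=\sin^2(\alpha-\alpha')$. Hence $\sqrt{\mathrm H}$ is a metric, and it increases as $z'$ moves away from $z$. The Hellinger affinity of the two Bernoulli laws is $\sqrt{1-\mathrm H}\le1-\mathrm H/2$.

**Lemma A.1.** *(a) If $z<z'$ and $m=\min\{1,z'-z\}$, then*
$$\mathrm H(z,z')\ge\tfrac m5\{\psi(z)-\psi(z')\}\ge\tfrac{m^2}{10}\psi(z)(1-\psi(z')).$$

*(b) If $\zeta$ is a level and $|z-\zeta|\le5\tau$, then $\phi(\zeta)/2\le\phi(z)\le2\phi(\zeta)$ and $|\phi'(z)|\le4L\phi(\zeta)$.*

*(c) If $\zeta$ is a level and $\hat z\in[\zeta,\zeta+\tau)$, then for every $z$,*
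$$\mathrm H(z,\hat z)\gtrsim\phi(\zeta)\min\{\tau,|z-\hat z|\}^2,\qquad|\psi(z)-\psi(\hat z)|\lesssim\phi(\zeta)+\mathrm H(z,\hat z).$$

*Proof.* Let $x$ be the log odds ratio of $\psi(z)$ to $\psi(z')$. Since $\phi\ge\psi(1-\psi)$, we have $x\ge z'-z$. Part (a) follows from the identities
$$\mathrm H=\{\psi(z)-\psi(z')\}\tanh(x/4),\qquad\psi(z)-\psi(z')=\psi(z)(1-\psi(z'))(1-e^{-x}).$$
In (b), $|(\log\phi)'|\le2L$ on the stated range. For (c), part (b) gives $|\psi(z)-\psi(\hat z)|\ge\frac12\phi(\zeta)\min\{\tau,|z-\hat z|\}$, and (a) yields the first claim. The second follows from (b) if $|z-\hat z|\le\tau$, and from (a) otherwise. □

**Lemma A.2.** *Fix a scale.*

*(a) If $h_f(p')-h_f(p)$ lies in an interval for all retained $f$, then so does $\hat z(p')-\hat z(p)$. In particular, $\hat z$ is nondecreasing.*

*(b) Suppose $m$ maximizes $p\psi(h_f(p)+u_0)$ over $\mathcal P_g$. If $p\le m\le p'$ are grid prices, then for every $u$,*
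$$m\psi(h_f(m)+u)\ge\min_{o\in\{p,p'\}}o\,\psi(h_f(o)+u).$$

*(c) Any two viable prices are joined by a monotone path of at most $L$ links. The number of distinct links during the whole run is $\lesssim1/g$.*

*Proof.* (a) The lower weighted median preserves pointwise inequalities and commutes with adding a constant.

(b) The log revenue of $m$ minus that of $o$ is $\log(m/o)-e^u(e^{h_f(m)}-e^{h_f(o)})$. This is nonnegative at $u_0$. It is nonincreasing in $u$ for $o=p$ and nondecreasing for $o=p'$.

(c) For viable $p<p'$, split the grid interval $[p,p')$ into at most $2\log_2(1/g)+2\le L$ dyadic blocks. Replace each block boundary by the smallest viable price at or above it. Consecutive replacements are equal or linked, which gives the path.

Initially there are at most $2/g$ links. The viable set only shrinks, and deleting one price creates at most two links per block size. □

### A.2. Proof of Lemma 6.2

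By Ville's inequality, a nonnegative supermartingale ever exceeds $e^L$ times its initial value with probability at most $e^{-L}$. There are at most $200L^4$ cells, and at most $2T$ pairs of prices per cell. We apply the inequality at most $1300L^4T^2$ times, so the total failure probability is less than $1/(2T)$. All processes are stopped if a scale loses all its models.

**The tests.** Fix a cell and a pair of prices. On their trials, the likelihood ratio $\mathrm{LR}_f$ of $f$ to the truth depends only on $b_f$ and two values of $h_f$. There are at most $e^{(d+2)L}$ such triples. Summing over triples, both
$$\sum\mathrm{LR}_f\qquad\text{and}\qquad\sum\sqrt{\mathrm{LR}_f}\,\exp\Big\{\tfrac12\sum_{\rm trials}\bar{\mathrm H}(z_f,z)\Big\}$$
are supermartingales, so they stay below $e^{(d+3)L}$. Hence the truth passes (T1), and every $f$ that passes (T1) satisfies
$$\sum_{\rm trials}\bar{\mathrm H}(z_f,z)\le3(d+3)L.\tag{1}$$

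Lemma A.1(b) gives $|Y_t|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum\{\pm(Y_t-\mathbb E_fY_t)/k-\mathbb E_fY_t^2/k^2\}$ is a supermartingale when $f$ is the truth. Thus the truth also passes (T2).

**Part (a).** Let $Z_t$ be the total retained weight at scale $g$, divided by the weight of the truth. At least half of the retained weight has $z_f(p_t)$ at or beyond the median, on the side away from $z(p_t)$. Removing models only decreases $Z_t$. So, given the posted price and its scale, $Z_{t+1}$ has mean at most $Z_t(1-H_{g,t}/4)$.

It follows that $Z_t\exp(\frac14\sum_{t'<t}H_{g,t'})$ is a supermartingale. This remains true if $H_{g,t'}$ is averaged over all the randomization of its round, or over the trial coin only. Since $Z_1\le e^{LK_g}$ and $Z_t\ge1$, we obtain (a). We also obtain that the final values of $U$ at scale $g$ have sum $\lesssim K_g$.

**Parts (b) and (c).** For adapted $A_t\in[0,1]$, the processes $\exp\sum(A_t-2\mathbb E_tA_t)$ and $\exp\sum(\frac12\mathbb E_tA_t-A_t)$ are supermartingales. Therefore
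$$\sum A_t\le2\sum\mathbb E_tA_t+L,\qquad\sum\mathbb E_tA_t\le2\sum A_t+2L.$$
The expected gap in round $t$ is at most $\lambda+\rho_t$, which proves (c). For (b), sum the harmonic series for each cell and link. Lemma A.2(c) gives $\sum_tX_{g,t}\lesssim1/g+K_g/d\lesssim1/g$.

**Part (d).** The case $n=0$ is immediate, so let $n\ge1$. Put $\phi_0=\phi(\zeta)$ and $\ell=(p,p')$. In each earlier trial $t$, the forecast contrast $\hat\xi_t=\hat z(p')-\hat z(p)$ lay in $[0,\tau)$. For a retained $f$, put $\eta_t=\bar{\mathrm H}(z_f,\hat z)$ and $\xi_f^\circ=\min\{\xi_f,3\tau\}$. We claim that
$$|4\mathbb E_fY_t-\phi_0(\xi_f^\circ-\hat\xi_t)|\lesssim\eta_t,\qquad\mathbb E_fY_t^2\lesssim\phi_0+\eta_t.\tag{2}$$
By definition,
$$4\mathbb E_fY_t=\phi_0\left\{\frac{\psi(z_f(p))-\psi(\hat z(p))}{\phi(\hat z(p))}-\frac{\psi(z_f(p'))-\psi(\hat z(p'))}{\phi(\hat z(p'))}\right\}.$$

Suppose $|z_f-\hat z|\le\tau$ at both endpoints. Then $\xi_f^\circ=\xi_f$. The linear Taylor term is $\phi_0(\xi_f-\hat\xi_t)$, because the context effect cancels. The remainder is $\lesssim\eta_t$ by Lemma A.1(b) and (c).

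Otherwise Lemma A.1(c) gives $\eta_t\gtrsim\phi_0$, and it bounds the first expression in (2) by $\lesssim\phi_0+\eta_t\lesssim\eta_t$. The second bound in (2) follows from Lemma A.1(b) and (c), since at either endpoint
$$\mathbb E_f(y-\psi(\hat z))^2\le\phi(\hat z)+|\psi(z_f)-\psi(\hat z)|.$$

By (1) and the triangle inequality, $\sum\eta_t\lesssim d+U$. Applying (T2) with $k=\lceil\sqrt{n\phi_0}\rceil$ gives
$$\Big|n\phi_0\xi_f^\circ-\sum(4Y_t+\phi_0\hat\xi_t)\Big|\lesssim\sqrt{n\phi_0}+d+U.$$
The sum on the left does not depend on $f$. The retained values of $\xi_f^\circ$ therefore have diameter
$$\lesssim\frac1{\sqrt{n\phi_0}}+\frac{d+U}{n\phi_0}.\tag{3}$$

This diameter is at least $w_\ell$. That is clear if no contrast exceeds $3\tau$. If one does, the diameter exceeds $2\tau$: both endpoints are currently members of the cell, so some retained contrast is below $\tau$ by Lemma A.2(a). According to which term of (3) is larger, either $\phi_0w_\ell^2\lesssim1/n$ or $\phi_0w_\ell/d\lesssim(1+U/d)/n$. □

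### A.3. Proof of Lemma 6.3

Assume $\Delta_t>4\lambda$, and take the scale with $\Delta_t/4<g\le\Delta_t/2$. It suffices to prove one of
$$g\le\lambda+\rho_t,\qquad\mathbb E_tH_{g,t}\gtrsim gK_g/Q_t,\qquad\mathbb E_tX_{g,t}\gtrsim1/Q_t.\tag{4}$$
Recall that each candidate is drawn with probability $\gtrsim1$.

Let $p^*$ maximize the true revenue on $\mathcal P_g$. It is viable. Rounding a price down loses at most $g$, so $r(p^*)\ge\tilde V+g$. Equivalently,
$$r(p^*)-\tilde r(p^*)\ge\Gamma:=g+G(p^*).\tag{5}$$
Write $z^*,\hat z^*,\tilde z^*$ for the values at $p^*$, and put $\varepsilon(p)=\hat z(p)-z(p)$. By (5), $\tilde z^*>z^*$, $\psi(z^*)\ge g$ and $1-\psi(\tilde z^*)\ge g$. Hence $z^*\le\log L-1$ and $\hat z^*\ge-L+1$.

**Case 1: $\varepsilon(p^*)\ge2\tau$.** Let $\zeta$ be the largest level not exceeding $\hat z^*$. Whether or not it is the top level,
$$\zeta\ge z^*+\tau,\qquad1-\psi(\zeta)\ge\tfrac12(1-\psi(\tilde z^*)).$$
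Since $p^*\ge r(p^*)>\tilde V$, the sentinel $p$ for this scale and level exists, and $p\le p^*$. Thus $z(p)\le z^*\le\hat z(p)-\tau$. By Lemma A.1(a),
$$\mathrm H(z(p),\hat z(p))\gtrsim A:=\psi(z^*)(1-\psi(\hat z(p))).$$
By (5), $2A\ge\psi(z^*)-\psi(\tilde z^*)\ge g>\lambda$. Since $p>\tilde V$ and $\tilde V\le\psi(z^*)$, we also have $G(p)\le\tilde V(1-\psi(\tilde z(p)))\le2A$. Therefore
$$\mathbb E_tH_{g,t}\gtrsim\frac{\lambda A}{\lambda+G(p)}\ge\frac\lambda4\ge\frac{gK_g}{8Q_t}.$$

**Case 2: $\varepsilon(p^*)<2\tau$.** Now $p^*$ is a member of a cell $(g,P,\zeta)$, and $z^*,\tilde z^*$ lie within $2\tau$ of $\zeta$. By (5) and Lemma A.1(b),
$$\Gamma\le2s(\varepsilon(p^*)+\delta_g)\le6\tau s.\tag{6}$$
So the cell is live. If $g\le c$, the first alternative in (4) holds.

Assume $g>c$. Then $c/s\ge\lambda\ge d/Q_t$ and $c/s\ge c^2/(sg)\ge1/(gQ_t)$, so
$$c/s\ge K_g/(2Q_t).\tag{7}$$
This implies $2s\delta_g\le g/2$. By (6), $\varepsilon(p^*)\ge2\eta$, where $\eta=\Gamma/(8s)\le\tau$. Let $a$ be the anchor.

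*Case 2a: $\varepsilon(a)\ge\eta$.* The anchor is accepted with probability at least $c/\Gamma$. Lemma A.1(c) and (7) give
$$\mathbb E_tH_{g,t}\gtrsim\frac c\Gamma\,s\eta^2\gtrsim\frac{cg}s\gtrsim\frac{gK_g}{Q_t}.$$

*Case 2b: $\varepsilon(a)<\eta$.* Take the path from $a$ to $p^*$ given by Lemma A.2(c). Its vertices are members of the cell, because $\hat z$ is monotone. Let $w$ be the largest width on the path. We claim that $\eta\le Lw$ and that every vertex $m$ satisfies
$$\tilde r(m)\ge\min_{o\in\{a,p^*\}}o\,\psi(\tilde z(o)+Lw).\tag{8}$$

If $w=\tau$, the first claim is immediate. For (8), take $o$ to be the lower endpoint, so that $m\ge o$ and $\tilde z(m)\le\tilde z(o)+\tau$.

If $w<\tau$, the retained contrasts between any two vertices lie in an interval of length $Lw$. This interval contains the true contrast and, by Lemma A.2(a), the forecast contrast. Hence $\eta<\varepsilon(p^*)-\varepsilon(a)\le Lw$. For (8), take a retained $f$ that makes $m$ viable, and choose $u$ with $h_f(m)+u=\tilde z(m)$. Then $h_f(o)+u\le\tilde z(o)+Lw$ at both endpoints, and Lemma A.2(b) applies.

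We have $\phi\le2\phi(\zeta)$ on $[\zeta,\zeta+2\tau+L\tau]$, because $(\log\phi)'\le1$. So (8) gives $G(m)\le G(p^*)+2sLw$. For the widest link on the path,
$$c+G(\ell)\le\Gamma+2sLw\le10Lsw_\ell.$$
The trial link maximizes $w_\ell/(c+G(\ell))$, so it too satisfies $c+G(\ell)\le10Lsw_\ell$. Its acceptance probability $\pi$ therefore obeys $w_\ell\ge\pi w_\ell\gtrsim c/s$. As $\phi(\zeta)\ge s$,
$$\pi\phi(\zeta)w_\ell^2\gtrsim c^2/s\ge1/Q_t,\qquad\pi\phi(\zeta)w_\ell/d\gtrsim c/d\ge1/Q_t.$$
Lemma 6.2(d) now gives the third alternative in (4). □

### A.4. Proof of Lemma 6.4

Assume $\rho_t>0$. Take a live cell with $\rho_t=\sqrt{s/Q_t}$, and let $a$ be its anchor.

Suppose $|\hat z(a)-z(a)|\ge\tau$. Then $\mathrm H(z(a),\hat z(a))\gtrsim s$, and the anchor is accepted with probability at least $c/(c+s)$. Thus $\mathbb E_tH_{g,t}\gtrsim\min\{s,c\}$. Since $\rho_t\le c$ and $\rho_t\le s+1/Q_t$, we obtain $\rho_t\lesssim\mathbb E_tH_{g,t}+\lambda$.

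Otherwise Lemma A.1(b) gives $a\phi(z(a))\ge s/4$ and $r(a)\ge\tilde r(a)-2\tau s\ge\tilde V-8\tau s$. By Lemma 4.1(a),
$$s/4\le2\{\omega(u_t)+\Delta_t+8\tau s\}.$$
Hence $s\le16\{\omega(u_t)+\Delta_t\}$. □

## B. Proofs of the Lower Bounds

In this appendix $\Omega(\cdot)$ hides only absolute constants. We draw the instance at random and bound the average regret.

### B.1. Proof of Theorem 6.5

Let $\nu$ be the sum of the laws of the $u_t$. Call the intervals $[j,j+1)$ *bins*, and put
$$n_j=\nu([j,j+1)),\qquad Z=\Big(\sum_jn_j^2\Big)^{1/3}.$$
Then $\mathbb ED_T\le\sum_{j,k}n_jn_ke^{1-|j-k|}\le6Z^3$. It suffices to prove regret $\Omega(Z)$ when $Z^2\ge2T$, and $\Omega(\sqrt T)$ otherwise.

We describe a baseline by its cumulative hazard $\Lambda$ as a function of $q=\log p$. The log revenue is $q-e^u\Lambda(q)$. We always take $\Lambda=0$ for $q\le-1$, so $V\ge1/e$. A price whose log revenue falls short of the optimum by $x$ then has regret at least $\min\{1,x\}/5$.

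If $N$ counts the indices in a set of $\nu$-mass at least $1/50$, the Paley–Zygmund inequality gives
$$\mathbb P(N\ge\mathbb EN/2)\ge1/204.\tag{9}$$

**Case 1: $Z^2\ge2T$.**

*Groups of customers.* Bins with $n_j<Z$ contribute at most $ZT\le Z^3/2$ to $\sum n_j^2$. Among the other bins, keep those of one parity, chosen so that they contribute at least $Z^3/4$.

In a kept bin, call a dyadic subinterval $I$ *heavy* if $|I|\nu(I)\ge Z$. The bin is heavy, and there are finitely many heavy intervals. A minimal one has $Z/|I|\le\nu(I)<4Z/|I|$. The non-heavy children of its proper ancestors have total mass at most $2Z/|I|$. These children and the minimal intervals cover the bin, so the minimal intervals satisfy $\sum1/|I|\ge n_j/(6Z)$.

Scan the minimal intervals by increasing length. Select $I$ if it is at distance at least $|I|$ from all those already selected. Each selected interval blocks at most two intervals of each equal or greater length. The selected intervals of bin $j$ therefore satisfy
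$$\frac{n_j}{30Z}\le\sum\frac1{|I|}\le\frac{n_j}Z.\tag{10}$$

List the selected intervals of all kept bins from right to left as $I_1,I_2,\dots$. Any two are separated by at least the larger of their lengths. Split $I_i$ into 50 equal parts and call a part of largest mass its *core*. The core has mass at least $Z/(50|I_i|)$. Let $\log\theta_i$ be its center.

*The baseline.* For $I_i$ in bin $j$, set $k_i=4/|I_i|$ and $\epsilon_i=n_j/(12Z^2)$. Starting at $q=-1$, lay out consecutive segments of lengths $3k_i\epsilon_i$. By (10) their total length is at most one. The *reference* $\Lambda$ is continuous with slope $1/\theta_i$ on segment $i$, and infinite after the last segment.

Divide the middle third of segment $i$ into $k_i$ windows $(a,a+\epsilon_i]$. Independently for each $i$, choose one *hidden* window uniformly, and replace $\Lambda$ by $\Lambda(a)$ on it. The result is nondecreasing. The best log revenue in a hidden window is the reference value at $a$ plus $\epsilon_i$.

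Consider a customer with $\theta=e^u$. Her reference log revenue is concave, and it changes by $\chi_i=k_i\epsilon_i|1-\theta/\theta_i|$ across each third of segment $i$. Define her *stake* for this segment as
$$\sigma=\min\{1,\ \epsilon_i\max\{1,\theta/\theta_i\}\}.$$
Let $\varphi_i\ge k_i\epsilon_i$ be the value of $\theta_i\Lambda$ at the start of the middle third. We need three facts.

(i) *If her index is in core $i$, every price outside hidden window $i$ has regret $\Omega(\epsilon_i)$.* Her reference maximum lies on segment $i$, and $3\chi_i\le\epsilon_i/4$. Hidden window $i$ thus beats that maximum by at least $3\epsilon_i/4$. For $i'\ne i$, separation gives $\chi_{i'}\ge2\epsilon_{i'}$, so no other hidden window beats it.

(ii) *For any index, a price in a non-hidden window of segment $i$ has regret $\Omega(\sigma)$.* One end of the segment is better by at least $\chi_i$, and the hidden window is better by at least $\epsilon_i-\chi_i$. The larger of these is at least $\frac14\epsilon_i\max\{1,\theta/\theta_i\}$.

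(iii) *At a price in a window of segment $i$, the Kullback–Leibler divergence from the reference response to the response with that window hidden is at most $\sigma\epsilon_i/\varphi_i$.* Write the two sale probabilities as $e^{-\mu}$ and $e^{-\mu'}$. Then $0\le\mu-\mu'\le\epsilon_i\theta/\theta_i$ and $\mu'\ge\varphi_i\theta/\theta_i$. Data processing from Poisson variables with these means bounds the divergence by $(\mu-\mu')^2/\mu'$. Data processing from exponential variables with these rates bounds it by $(\mu/\mu'-1)^2\le\epsilon_i/\varphi_i$. Together these give the claim.

*Regret from one group.* Condition on the contexts and on the other hidden windows. Let $N_i$ count the indices in core $i$, and put
$$B_i=\tfrac12\min\{N_i\epsilon_i,\ k_i\varphi_i/\epsilon_i\}.$$
Add up the stakes of the prices posted in windows of segment $i$. Stop when the total reaches $B_i$, before seeing that round's response, or else at time $T$. Let $\mathcal A_W$ be the event that window $W$ receives more than $B_i/2$ of the first $B_i$ units of stake. These events are disjoint.

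Let $\mathbb P_0$ be the law of the stopped history with no hidden window in segment $i$, and $\mathbb P_W$ its law with $W$ hidden. By (iii) and the chain rule,
$$\sum_W\mathrm{KL}(\mathbb P_0\|\mathbb P_W)\le B_i\epsilon_i/\varphi_i\le k_i/2.$$
Pinsker's and Jensen's inequalities bound the average of $\mathbb P_W(\mathcal A_W)$ by $1/k_i+1/2\le3/4$.

Suppose $W$ is hidden and $\mathcal A_W$ fails. If the total stake reaches $B_i$, then (ii) gives regret $\Omega(B_i)$. If it does not, at most $N_i/2$ prices were posted in the windows, and (i) gives regret $\Omega(B_i)$. A round is charged at most twice, once through its price and once through its index. Hence $\mathbb ER(T)=\Omega(\sum_i\mathbb EB_i)$.

*Summation.* Let $\bar k_i$ be the sum of $k_{i'}$ over $i'\le i$ in the same bin. Within a bin $\theta_i/\theta_{i'}\ge1/3$, so $\varphi_i/\epsilon_i\ge\bar k_i$. By (9), with constant probability $N_i\epsilon_i=\Omega(k_in_j/Z)$, which is $\Omega(k_i\bar k_i)$ by (10). Thus $\mathbb EB_i=\Omega(k_i\bar k_i)$. Within bin $j$,
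$$\sum_ik_i\bar k_i\ge\tfrac12\Big(\sum_ik_i\Big)^2=\Omega(n_j^2/Z^2).$$
Summing over the kept bins gives $\Omega(Z)$.

**Case 2: $Z^2<2T$.**

Bins with $n_j>6\sqrt T$ have total mass less than $T/2$. Merge consecutive bins greedily, counting only the mass of the other bins. For large $T$ and $m=\lfloor\sqrt T/15\rfloor$, this gives integers $a_0>\dots>a_m$ with $\nu([a_i,a_{i-1}))\ge\sqrt T$.

Put $\gamma=1/(m+1)$ and $q_i=-1+i\gamma$. The reference $\Lambda$ is constant on each $(q_i,q_{i+1}]$ and jumps by $\gamma e^{-a_i}$ just after $q_i$, for $i=0,\dots,m$. For each even $i\ge2$, toss a fair coin. On heads, delay that jump to the end of the window $W_i=(q_i,q_i+\gamma/2]$.

The log revenue changes by $\gamma(1-e^{u-a_i})$ from $q_i$ to $q_{i+1}$. For $u\in[a_i,a_{i-1})$, the reference optimum is therefore $q_i$, and every $q_{i'}$ with $|i'-i|\ge2$ is worse by at least $\gamma/2$. So on heads, such a customer causes regret $\Omega(\gamma)$ at every price outside $W_i$.

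For a price in $W_i$ and any index $u$, put $y=\gamma e^{u-a_i}$ and define the stake $\sigma=\min\{1,\max\{\gamma,y\}\}$. The coin changes the sale probability by at most $\sigma$. On tails, comparison with $q_{i+1}$ and $q_i$ shows that the log revenue falls short by at least $\max\{\gamma/2,y-\gamma/2\}$. The regret is then $\Omega(\sigma)$.

Condition on the contexts and the other coins. Let $N_i$ count the indices in $[a_i,a_{i-1})$, and put $B_i=\min\{N_i\gamma,1\}/2$. Let $\mathcal A$ be the event that the total stake in $W_i$ reaches $B_i$. Coupling the two runs until then gives
$$\mathbb P_{\rm tails}(\mathcal A)+\mathbb P_{\rm heads}(\mathcal A^c)\ge1-B_i\ge1/2.$$
The first event costs $\Omega(B_i)$. So does the second, because at most $N_i/2$ prices then lie in $W_i$. By (9), $\mathbb EB_i=\Omega(1)$. Each round is again charged at most twice, and summing over even $i$ gives $\Omega(\sqrt T)$. □

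### B.2. Proof of Theorem 6.6

The upper bound follows from Theorem 6.1 and Jensen's inequality.

For the first term of the lower bound, take an index uniform on $[0,\sigma]$. Its value of $1-C$ is continuous in $\sigma$, equals $1/2$ at zero, and is at most $2/\sigma$. Some $\sigma\le2T$ therefore gives $1-C=\kappa$. Theorem 6.5 yields $\Omega(\kappa^{1/3}T^{2/3}+\sqrt T)$. This also settles the case $d<100$.

For $d\ge100$, put $k=\lfloor d/100\rfloor$, $m=\lfloor\sqrt{T/k}\rfloor\ge10$ and $M=6\log T$. Use $k$ blocks of three coordinates. To draw a context, choose a block $j$, a type $i\le m$ and a multiplier $n\le T$, uniformly and independently. Place $n(1,i,i^2)$ in block $j$ and zeros elsewhere.

Each block has an independent, uniformly chosen special type $i_j$. Set that block of $\beta$ to $M(i_j^2-\frac12,-2i_j,1)$. The norm bounds hold for large $T$, and
$$u=nM\{(i-i_j)^2-\tfrac12\}.$$
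For each such $\beta$, two independent indices coincide with probability at most $1/T$, and otherwise differ by at least $M/2$. Hence $1-C\le1/(2T)+T^{-3}\le\kappa$.

Take $S_0=1$ on $[0,\frac12]$ and $S_0=1/e$ on $(\frac12,1]$. Except with probability $T^{-3}$ per round, a price above $1/2$ is accepted exactly by the special types. We may treat the responses as deterministic, at a cost of at most $1/T$ in expected regret. A price above $1/2$ for an ordinary type has regret at least $1/4$. So does a price of at most $1/2$ for a special type.

Fix a block $j$. Condition on the contexts, the policy's randomness and the other special types. Simulate the policy with every price above $1/2$ refused in block $j$. List the first $\lfloor m/4\rfloor$ types of this block that are offered such a price, or all of them if there are fewer.

With probability at least $3/4$, the type $i_j$ is not listed. The actual run then agrees with the simulation until the list is full. It therefore either suffers $\lfloor m/4\rfloor$ refusals in this block or never offers type $i_j$ more than $1/2$. By Chebyshev's inequality, that type arrives at least $m/2$ times with probability at least $3/5$. Each block thus contributes expected regret $\Omega(m)$, for a total of $\Omega(km)=\Omega(\sqrt{dT})$. □
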